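# A Short Proof of Small-loss Bounds for Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Luo and Zhang (2020) proved that adversarial bandits with a strongly observable feedback graph admit regret $\tilde{\mathcal O}(\sqrt{(\kappa+1)L_\star})$, where $\kappa$ is the clique partition number and $L_\star$ is the loss of the best arm. Their proof, like the recent improvement from $\kappa$ to the independence number $\alpha$, runs a master algorithm over a layer of base learners. We give a short, elementary proof that uses a single copy of exponential weights. The main idea is to lower the learning rate whenever one arm is about to take almost all the weight. This costs little, because the weights have low entropy at those moments. We obtain regret $\mathcal O(\sqrt{(\kappa+1)L_\star\ln K}+(\kappa+1)\ln^2(KT))$ for $K$ arms and $T$ rounds, which also sharpens the original bound. The argument extends to unknown $L_\star$ without restarts, and to the independence number.

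**Keywords:** multi-armed bandits, feedback graph, small-loss bounds, exponential weights.

## 1 Introduction

In the bandit problem with graph feedback (Mannor and Shamir, 2011), a learner repeatedly picks one of $K$ arms and pays its loss. The arms are the nodes of a directed graph, and playing an arm reveals the losses of its out-neighbors. For strongly observable graphs, Alon et al. (2015) showed that the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{\alpha T})$ (see Section 2 for definitions).

A *small-loss* bound has the total loss $L_\star$ of the best arm in place of $T$. The main theorem of Lee et al. (2020, Theorem 4) is the first such bound for all strongly observable graphs. Let $\beta$ be $\kappa$ plus the number of nodes without a self-loop. For each $\eta\le\min\{\frac1{64\beta},\frac1{1000(\ln T)\ln^2(KT)}\}$, they give an algorithm with

$$
\mathrm{Reg}=\tilde{\mathcal O}\left(\frac{\kappa\ln T+\ln K}{\eta}+\eta L_\star+\beta^2\ln T\right).\tag{1}
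$$

Tuning $\eta$ yields $\tilde{\mathcal O}(\sqrt{(\kappa+1)L_\star}+\beta^2)$.

Their algorithm runs an adaptive Hedge instance in each clique and combines these instances by mirror descent with a hybrid regularizer. The analysis needs multiplicative stability, an unconstrained loss shift, and a negative regret term created by increasing learning rates. Zhang et al. (2026) recently replaced $\kappa$ by $\alpha$. Their argument is direct when every node has a self-loop, but for general graphs they return to the two-level design.

**Table 1.** Small-loss bounds for general strongly observable graphs.

| | Regret | Method |
|---|---|---|
| Lee et al. (2020) | $\tilde{\mathcal O}(\sqrt{(\kappa+1)L_\star}+\beta^2)$ | master over $\kappa$ Hedge instances |
| Zhang et al. (2026) | $\tilde{\mathcal O}(\sqrt{\alpha L_\star}+\alpha)$ | master over a fixed-point learner |
| **Theorem 3** | $\mathcal O(\sqrt{(\kappa+1)L_\star\ln K}+(\kappa+1)\ln^2(KT))$ | one Hedge instance, closed-form sampling |
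| **Theorem 4** | $\tilde{\mathcal O}(\sqrt{\alpha L_\star}+\alpha)$ | one Hedge instance, fixed-point sampling |

We show that one level is enough. Our contributions are as follows (see also Table 1).

- (Sections 3.1–3.3) We prove the guarantee (1) with a simpler algorithm, for every $\eta\le1/2$, with explicit constants and without the $\beta^2$ term. The complete proof is in Appendix A. It consists of two short lemmas and uses no external result.
- (Section 3.4) Changing the sampling rule recovers the rate $\tilde{\mathcal O}(\sqrt{\alpha L_\star}+\alpha)$, again without a master algorithm.
- (Appendix B) Changing the learning rate rule removes the need to know $L_\star$, with no doubling trick.

The obstacle is an arm without a self-loop that holds nearly all the weight. Such an arm is almost never observed, and forcing exploration at a fixed rate costs an amount proportional to $T$. We instead raise the temperature (the inverse learning rate) until the weights themselves explore enough. The total price is an integral of the entropy, and it is only $\mathcal O((\kappa+1)\ln^2(KT))$.

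**Related work.** Withholding play from arms of small weight in order to get small-loss bounds goes back to Allenberg et al. (2006). Lykouris et al. (2018) and Lee et al. (2020) used this idea for graphs with all self-loops. Closest to our sampling rule is that of Zhang et al. (2026), who discount each arm according to its observation probability by solving a fixed-point equation. Section 3.2 is a closed-form counterpart of their rule for cliques, and Section 3.4 uses an unnormalized version of their rule. The same discount factor appears in implicit exploration (Kocák et al., 2014).

The variance factor $q_i(1-q_i)$ for nodes without a self-loop is due to Alon et al. (2015, Lemma 4). Our use of the mix loss, and the tuning in Appendix B, follow the analysis of AdaHedge (de Rooij et al., 2014). Ito et al. (2022) charge learning rate changes to the entropy, and control the entropy by the weight outside one arm, to get best-of-both-worlds bounds. Their algorithm retains uniform exploration. The step we have not seen elsewhere is to use the temperature *in place of* exploration, and this is the step that removes the master algorithm.

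## 2 Problem Setup and Notations

We use the setting of Lee et al. (2020). Let $K\ge2$, $T\ge2K$ and $[K]=\{1,\dots,K\}$. An adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. A directed graph $G=([K],E)$ is known to the learner, and $N^{\rm in}(i)=\{j:(j,i)\in E\}$.

In round $t$ the learner draws an arm $i_t$ from a distribution $p_t$, pays $\ell_{t,i_t}$, and sees $\ell_{t,i}$ for each $i$ with $i_t\in N^{\rm in}(i)$. Let $i^\star$ be an arm of least total loss, and define

$$
L_\star=\sum_{t=1}^T\ell_{t,i^\star},\qquad \mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T\langle p_t,\ell_t\rangle\Big]-L_\star .
$$

**Observability.** Let $S$ be the set of nodes with a self-loop and let $\bar S=[K]\setminus S$. Either set may be empty. We assume throughout that $G$ is *strongly observable*, meaning that $N^{\rm in}(i)=[K]\setminus\{i\}$ for every $i\in\bar S$.

**Independent sets and cliques.** The learner is given a partition $\mathcal C_1,\dots,\mathcal C_\kappa$ of $S$ into cliques, so that $\mathcal C_j\subseteq N^{\rm in}(i)$ for all $i\in\mathcal C_j$. Any such partition works, and the least possible $\kappa$ is the clique partition number. The independence number $\alpha$ is the largest size of a set of nodes with no edge between distinct members.

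**Other notations.** We write $v(U)=\sum_{i\in U}v_i$, $(x)_+=\max\{x,0\}$ and $\phi(x)=x/(1+x)$. The entropy of a distribution $q$ is $H(q)=-\sum_iq_i\ln q_i$. Expectation given the first $t-1$ rounds is denoted by $\mathbb E_t$.

## 3 Strongly Observable Graphs

We start from the Exp3.G algorithm of Alon et al. (2015) and keep its estimators:

$$
\hat\ell_{t,i}=\frac{\ell_{t,i}}{W_{t,i}}\mathbb 1\{i_t\in N^{\rm in}(i)\},\qquad W_{t,i}=p_t(N^{\rm in}(i)),\qquad \hat L_t=\sum_{s\le t}\hat\ell_s .\tag{2}
$$

We set $\hat\ell_{t,i}=0$ if $W_{t,i}=0$. Thus $\mathbb E_t[\hat\ell_{t,i}]\le\ell_{t,i}$, with equality when $W_{t,i}>0$. We drop the uniform exploration of Exp3.G and make two changes.

- (Section 3.1) *Heating* keeps the largest weight away from $1$. This handles the nodes in $\bar S$.
- (Section 3.2) *Trimming* removes a little weight from each clique before sampling. This handles the nodes in $S$.

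### 3.1 Replacing Uniform Exploration by Heating

For a vector $L\in\mathbb R_+^K$ and a temperature $\tau>0$, the exponential weights and their potential are

$$
q_i(L,\tau)=\frac{e^{-L_i/\tau}}{\sum_ke^{-L_k/\tau}},\qquad \Phi(L,\tau)=-\tau\ln\sum_ke^{-L_k/\tau}.
$$

Fix $c\ge2$. We call $\tau$ *balanced for $L$* if

$$
1-\max_iq_i(L,\tau)\ge c/\tau .
$$

The left side is continuous and nondecreasing in $\tau$, with limit $1-1/K>0$. Hence the balanced temperatures form a closed half-line. Starting from some $\tau_0\ge c$, we set

$$
\tau_t=\min\{\tau\ge\tau_{t-1}:\tau\text{ is balanced for }\hat L_{t-1}\},\qquad q_t=q(\hat L_{t-1},\tau_t).\tag{3}
$$

The analysis compares both the best arm and the learner with the *mix loss*

$$
M_t=\Phi(\hat L_t,\tau_t)-\Phi(\hat L_{t-1},\tau_t)=-\tau_t\ln\sum_iq_{t,i}e^{-\hat\ell_{t,i}/\tau_t}.
$$

At the constant temperature $\tau_0$, the expected total mix loss would be at most $L_\star+\tau_0\ln K$. Heating adds very little to this.

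**Lemma 1 (Cost of Heating).** *For any $\tau_0\ge c\ge2$ and any rule for choosing the distributions $p_t$, the schedule (3) ensures*

$$
\mathbb E\Big[\sum_{t=1}^TM_t\Big]\le L_\star+\tau_0\ln K+2c\ln^2(KT).
$$

The reason is that raising the temperature by $d\tau$ costs $H(q)\,d\tau$. We raise it only while a single arm has weight above $1-c/\tau$, and then $H(q)=\tilde{\mathcal O}(c/\tau)$. So the total cost is polylogarithmic in the final temperature.

### 3.2 Trimming the Sampling Distribution

The mix loss is only guaranteed to register a fraction $\phi(\tau_tW_{t,i})$ of the term $q_{t,i}\hat\ell_{t,i}$. A rarely observed arm should therefore be played less often than $q_t$ suggests. It suffices to remove weight $1/\tau_t$ from each clique, or all of its weight if it has less:

$$
r_{t,i}=\begin{cases}q_{t,i}\Big(1-\dfrac1{\tau_t\,q_t(\mathcal C_j)}\Big)_+,&i\in\mathcal C_j,\\[2mm] q_{t,i},&i\in\bar S,\end{cases}
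\qquad\quad p_t=\frac{r_t}{\|r_t\|_1}.\tag{4}
$$

We take $c=2\kappa+2$. The total weight removed is at most $\kappa/\tau_t<1/2$, so $p_t$ is well defined.

**Lemma 2 (One Round).** *With $c=2\kappa+2$ and $\tau_0\ge c$, the rules (3) and (4) ensure, in every round,*

$$
\mathbb E_t[M_t]\ge\Big(1-\frac c{\tau_t}\Big)\langle p_t,\ell_t\rangle .
$$

### 3.3 $\tilde{\mathcal O}(\sqrt{(\kappa+1)L_\star})$ Regret Bound

Algorithm 1 combines the two steps.

> **Algorithm 1: Exponential Weights with Heating and Trimming**
>
> **Input:** graph $G$, clique partition $\mathcal C_1,\dots,\mathcal C_\kappa$ of $S$, parameter $\eta\in(0,1/2]$.
>
> **Initialize:** $c=2\kappa+2$, $\tau_0=c/\eta$, $\hat L_0=\mathbf 0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\tau_t$ and $q_t$ by (3).
> 2. Compute $p_t$ by (4) and play $i_t\sim p_t$.
> 3. Update $\hat L_t$ by (2).

**Theorem 3.** *For every strongly observable graph and every $\eta\in(0,1/2]$, Algorithm 1 guarantees*

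$$
\mathrm{Reg}\le\frac{4(\kappa+1)\ln K}{\eta}+2\eta L_\star+8(\kappa+1)\ln^2(KT).
$$

*With $\eta=\min\{1/2,\sqrt{(\kappa+1)(\ln K)/L_\star}\}$, this is $\mathcal O\big(\sqrt{(\kappa+1)L_\star\ln K}+(\kappa+1)\ln^2(KT)\big)$.*

The theorem follows by chaining the two lemmas. All three proofs are in Appendix A.

Theorem 3 gives (1) at full strength. In the range of $\eta$ allowed there, our third term is smaller than our first, and $(\kappa+1)\ln K\le\kappa\ln T+\ln K$. So (1) holds with no hidden logarithms and no $\beta^2$ term. Lee et al. (2020, Theorem 13) also attain their tuned bound without knowing $L_\star$, and we do the same in Appendix B.

### 3.4 $\tilde{\mathcal O}(\sqrt{\alpha L_\star})$ Regret Bound

This extension is not needed for Theorem 3. Since Lemma 1 allows any sampling rule, we may replace (4) by a version of the smoothed fixed point of Zhang et al. (2026). With $\delta=1/(KT^2)$, let $r_t$ be a nonnegative solution of

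$$
r_{t,i}=q_{t,i}\,\phi\Big(\tau_t\big(r_t(N^{\rm in}(i))+\delta\big)\Big)\quad(i\in S),\qquad r_{t,i}=q_{t,i}\quad(i\in\bar S),\tag{5}
$$

and let $p_t=r_t/\|r_t\|_1$. A solution exists: the right side is continuous, nondecreasing in $r_t$, and at most $q_t$, so its iterates starting from $q_t$ decrease to a fixed point.

**Theorem 4.** *For every strongly observable graph, the adaptive version of Algorithm 1 (Appendix B), with (5) in place of (4) and $c=32\alpha\ln(KT)+2$, guarantees*

$$
\mathrm{Reg}=\mathcal O\big(\sqrt{\alpha L_\star(\ln K)\ln(KT)}+\alpha\ln^3(KT)\big).
$$

The proof is in Appendix C. This statement uses the value of $\alpha$ and an exact fixed point. Zhang et al. (2026) also treat unknown $\alpha$ and approximate fixed points, which we do not pursue.

## Conclusions and Open Problems

One copy of exponential weights suffices for small-loss bounds on all strongly observable graphs. Our algorithms keep no state tied to the structure of the graph. The proofs therefore apply unchanged to time-varying graphs, provided each graph (with its partition, if used) is revealed before its round and $\kappa$ or $\alpha$ is a known common upper bound. We do not know whether the argument extends to graphs revealed only after the learner acts, or to high-probability bounds.

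## Appendix A. Proofs for Sections 3.1–3.3

**Proof of Lemma 1.** Differentiation gives $\partial_\tau\Phi(L,\tau)=-H(q(L,\tau))$. Also $\Phi(\mathbf 0,\tau_0)=-\tau_0\ln K$ and $\Phi(\hat L_T,\tau_T)\le\hat L_{T,i^\star}$. Telescoping therefore shows

$$
\sum_{t=1}^TM_t\le\hat L_{T,i^\star}+\tau_0\ln K+\sum_{t=1}^T\int_{\tau_{t-1}}^{\tau_t}H\big(q(\hat L_{t-1},\tau)\big)\,d\tau.\tag{6}
$$

Suppose $\tau\ge c$ is not balanced for $\hat L_{t-1}$. By (3), this is the case for every $\tau\in[\tau_{t-1},\tau_t)$. Write $q=q(\hat L_{t-1},\tau)$ and $\theta=1-\max_iq_i$, so that $\theta<c/\tau\le1$.

First, the entropy is small. Spreading the mass $\theta$ evenly can only increase it, and $\theta\ln(eK/\theta)$ is increasing on $(0,1]$. Hence

$$
H(q)\le(1-\theta)\ln\frac1{1-\theta}+\theta\ln\frac K\theta\le\theta\ln\frac{eK}\theta\le\frac c\tau\ln\frac{eK\tau}c .
$$

Second, $\tau<\Lambda$, where $\Lambda=4c+\|\hat L_T\|_1$. Otherwise every $e^{-\hat L_{t-1,i}/\tau}$ would lie in $[1/e,1]$, which would give $\theta\ge\frac1{1+e}>\frac14\ge\frac c\tau$.

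The intervals $[\tau_{t-1},\tau_t)$ are disjoint, so the integrals in (6) add up to at most

$$
\int_c^\Lambda\frac c\tau\ln\frac{eK\tau}c\,d\tau\le\frac c2\ln^2\frac{eK\Lambda}c .
$$

Since $\mathbb E[\Lambda]\le4c+KT$, $c\ge2$ and $T\ge2K\ge4$, we have $\mathbb E[eK\Lambda/c]\le eK(4+KT/2)\le(KT)^2$. The function $\ln^2$ is concave and increasing on $[e,\infty)$. By Jensen's inequality, the last display has expectation at most $2c\ln^2(KT)$. Finally, $\mathbb E[\hat L_{T,i^\star}]\le L_\star$. ∎

**Proof of Lemma 2.** We drop the index $t$. Each clique loses weight at most $1/\tau$, and normalizing only increases coordinates. Thus

$$
\|q-r\|_1\le\kappa/\tau\qquad\text{and}\qquad(1-\kappa/\tau)\,p_i\le r_i\le p_i\ \text{ for all }i.\tag{7}
$$

Put $x_i=\hat\ell_i/\tau$ and $a_i=q_i(1-e^{-x_i})\in[0,1)$. Since $1-\sum_ia_i\le\prod_i(1-a_i)$,

$$
M=-\tau\ln\Big(1-\sum_ia_i\Big)\ge\sum_im_i,\qquad\text{where }m_i=-\tau\ln(1-a_i).
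$$

We show that $\mathbb E_t[m_i]\ge(1-2/\tau)\,r_i\ell_i$ for every $i$.

(i) Let $i\in\mathcal C_j$. As $m_i\ge0$, we may assume $r_i>0$. Then $W_i\ge r(\mathcal C_j)=q(\mathcal C_j)-1/\tau>0$, so (4) gives

$$
r_i=q_i\,\phi\big(\tau r(\mathcal C_j)\big)\le q_i\,\phi(\tau W_i).\tag{8}
$$

Using $1-e^{-x}\ge x/(1+x)$ and then $x_i\le1/(\tau W_i)$, we get

$$
m_i\ge\tau a_i\ge\frac{q_i\hat\ell_i}{1+x_i}\ge q_i\,\phi(\tau W_i)\,\hat\ell_i\ge r_i\hat\ell_i .
$$

(ii) Let $i\in\bar S$. The temperature is balanced, so $1-q_i\ge(2\kappa+2)/\tau$. Every other arm observes $i$, so (7) gives

$$
W_i\ge\sum_{k\ne i}r_k\ge1-q_i-\frac\kappa\tau\ge\frac{1-q_i}2\ge\frac c{2\tau}.\tag{9}
$$

Since $x_i\le1/(\tau W_i)$, it follows that $x_i\le1$ and $(1-q_i)x_i\le2/\tau$. The inequality $e^y\le1+y+y^2$ for $y\le1$ yields

$$
1-a_i=e^{-q_ix_i}\Big((1-q_i)e^{q_ix_i}+q_ie^{-(1-q_i)x_i}\Big)\le e^{-q_ix_i}\big(1+q_i(1-q_i)x_i^2\big).
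$$

Taking logarithms and recalling that $r_i=q_i$, we get

$$
m_i\ge q_i\hat\ell_i\big(1-(1-q_i)x_i\big)\ge(1-2/\tau)\,r_i\hat\ell_i .
$$

In both cases $W_i>0$, so $\mathbb E_t[\hat\ell_i]=\ell_i$ and the claim holds. Summing over $i$ and using (7),

$$
\mathbb E_t[M]\ge(1-2/\tau)(1-\kappa/\tau)\langle p,\ell\rangle\ge(1-c/\tau)\langle p,\ell\rangle .\qquad∎
$$

**Proof of Theorem 3.** We have $c/\tau_t\le c/\tau_0=\eta$ for all $t$. Lemmas 2 and 1 then give

$$
(1-\eta)(L_\star+\mathrm{Reg})\le\mathbb E\Big[\sum_{t=1}^TM_t\Big]\le L_\star+\frac{c\ln K}\eta+2c\ln^2(KT).
$$

Subtract $(1-\eta)L_\star$, divide by $1-\eta\ge1/2$, and substitute $c=2(\kappa+1)$. ∎

## Appendix B. Adaptive Version of Algorithm 1

Define the observable quantities

$$
y_t=\ell_{t,i_t}\mathbb 1\{i_t\in S\}+\sum_{i\in\bar S}p_{t,i}\hat\ell_{t,i},\qquad D_t=\sum_{s\le t}\frac{c\,y_s}{\tau_s}.
$$

The adaptive version starts from $\tau_0=c$. In round $t$ it takes $\tau_t$ to be the smallest temperature that is balanced for $\hat L_{t-1}$ and at least $\max\{\tau_{t-1},D_{t-1}/\ln K\}$. Everything else is unchanged, so neither $L_\star$ nor $T$ is needed.

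**Theorem 5.** *The adaptive version of Algorithm 1 with $c=2\kappa+2$ guarantees*

$$
\mathrm{Reg}\le4\sqrt{5cL_\star\ln K}+22c\ln K+4c\ln^2(KT).
$$

**Proof.** Lemma 2 still applies, because its proof only needs $\tau_t\ge c$ to be balanced. By (9) we have $\mathbb E_t[y_t]=\langle p_t,\ell_t\rangle$. Therefore

$$
\mathbb E\Big[\sum_tM_t\Big]\ge L_\star+\mathrm{Reg}-\mathbb E[D_T].
$$

In (6), each $\tau\in[\tau_{t-1},\tau_t)$ is now either not balanced for $\hat L_{t-1}$ or less than $D_T/\ln K$. Temperatures of the first kind are handled exactly as in Lemma 1. Those of the second kind contribute at most $D_T$ in total, because $H\le\ln K$. Hence

$$
\mathrm{Reg}\le2\,\mathbb E[D_T]+c\ln K+2c\ln^2(KT).\tag{10}
$$

By (9) again, $y_t\le1+2\tau_t/c\le3\tau_t/c$. Using $D_{t-1}\le\tau_t\ln K$, $\tau_t\ge c$ and $c\ln K\ge1$, we obtain

$$
D_t^2-D_{t-1}^2=\Big(2D_{t-1}+\frac{cy_t}{\tau_t}\Big)\frac{cy_t}{\tau_t}\le(2c\ln K+3)\,y_t\le5c(\ln K)\,y_t .
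$$

Summing over $t$ and applying Jensen's inequality gives $\mathbb E[D_T]\le\sqrt{5c(\ln K)(L_\star+\mathrm{Reg})}$. We may assume $\mathrm{Reg}\ge0$. Then the AM-GM inequality gives

$$
2\,\mathbb E[D_T]\le2\sqrt{5cL_\star\ln K}+\tfrac12\mathrm{Reg}+10c\ln K .
$$

Substituting this into (10) and rearranging proves the theorem. ∎

## Appendix C. Omitted Details for Section 3.4

This appendix uses one external result.

**Lemma 6 (Alon et al., 2015, Lemma 5).** *Consider a directed graph on $[K]$ without self-loops and with independence number $\alpha$. Let $0<\epsilon<1/2$, and let the weights $w_i\ge\epsilon$ satisfy $\sum_iw_i\le1$. Then*

$$
\sum_i\frac{w_i}{w_i+w(N^{\rm in}(i))}\le4\alpha\ln\frac{4K}{\alpha\epsilon}.
$$

**Proof of Theorem 4.** Let $A=16\alpha\ln(KT)$, so that $c=2A+2$. Fix a round and drop the index $t$. Under (5) we have $0<r_i\le q_i$ for all $i$, so every $W_i$ is positive. Apart from this positivity, the proof of Lemma 2 used the cliques only through (7) and (8). We establish a substitute for each.

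Apply Lemma 6 to $G$ with its self-loops deleted, taking $w_i=(r_i+\delta/K)/2$ and $\epsilon=\delta/(2K)$. In the next display, $N^{\rm in}$ refers to $G$ itself. By (5),

$$
\tau\|q-r\|_1=\sum_{i\in S}\frac{r_i}{r(N^{\rm in}(i))+\delta}\le\sum_{i\in S}\frac{w_i}{w(N^{\rm in}(i))}\le4\alpha\ln(8K^3T^2)\le A .
$$

Thus (7), and with it (9), holds with $A$ in place of $\kappa$.

Next, $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $r(N^{\rm in}(i))\le W_i$. So (8) is replaced by

$$
r_i\le q_i\,\phi(\tau W_i)+q_i\tau\delta\qquad(i\in S).
$$

With these two substitutes, the proof of Lemma 2 gives

$$
\mathbb E_t[M_t]\ge(1-c/\tau_t)\langle p_t,\ell_t\rangle-\delta\tau_t .
$$

It remains to bound the new term. As shown in the proof of Lemma 1, every $\tau\ge\Lambda$ is balanced in every round. By induction on $t$, this implies $\tau_T\le\max\{\Lambda,D_T/\ln K\}$. Since $cy_t/\tau_t\le3$, we have $D_T/\ln K\le5T$. Therefore

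$$
\mathbb E\Big[\sum_t\delta\tau_t\Big]\le\frac{\mathbb E[\tau_T]}{KT}\le\frac{4c+KT+5T}{KT}\le c .
$$

The proof of Theorem 5 now goes through with an extra $c$ on the right side of (10). It yields $\mathrm{Reg}=\mathcal O(\sqrt{cL_\star\ln K}+c\ln^2(KT))$, which is the claimed bound. ∎
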